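\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\crit}{crit}

\begin{document}
\title{A determinant inequality for random signs and the exact range of the cut-off phenomenon in penalized model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with Rademacher errors, Massart and Rivoirard proved that the penalty $\kappa\sigma^2D_m$ with $\kappa<1$ selects a model having at least half of the largest dimension $N$, provided that the number of models is $e^{o(N)}$. We determine how many models this conclusion tolerates. For every $\kappa\in(0,1)$ and every sample size $n\ge N$, the threshold for the logarithm of the number of models is
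$$L=\frac N4\bigl(\kappa\log\kappa+(2-\kappa)\log(2-\kappa)\bigr),$$
up to a term of order $\sqrt L$. Below it, the conclusion holds for all collections and all signals. Above it, there are collections for which it fails with probability close to one. Gaussian errors tolerate strictly more models. The proof relies on a sharp inequality which bounds the Laplace transform of a well-conditioned quadratic form of random signs by a power of its determinant.
\end{abstract}

\section{Introduction}

A least-squares criterion which is penalized too lightly selects very large models. The usual proofs of this fact compare each small model with the largest one and conclude by a union bound, so they need the list of models to be short. The purpose of this article is to find out exactly how short it must be when the errors are random signs.

We observe
$$Y=f+\sigma\epsilon,$$
where $f\in\mathbb R^n$ is unknown, $\sigma>0$, and $\epsilon_1,\dots,\epsilon_n$ are independent and uniform on $\{-1,1\}$. Let $\{S_m,\ m\in\mathcal M\}$ be a finite collection of linear subspaces of $\mathbb R^n$, with dimensions $D_m$. We assume throughout that one of them, $S_{m_N}$, has dimension $N$ and contains all the others. Write $\hat f_m$ and $f_m$ for the orthogonal projections of $Y$ and $f$ onto $S_m$, and let $\hat m$ minimize
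\begin{equation}\label{crit}
\crit(m)=-\|\hat f_m\|^2+\kappa\sigma^2D_m.
\end{equation}
The cut-off theorem of Massart and Rivoirard \cite[Theorem 9]{MR} assumes that $\kappa<1$ and that
\begin{equation}\label{subexp}
\log\#\mathcal M=o(N).
\end{equation}
It states that, uniformly in $f$, we have $D_{\hat m}\ge N/2$ with probability tending to one, and that the risk of $\hat f_{\hat m}$ is eventually at least $\|f-f_{m_N}\|^2+\sigma^2N/4$.

We replace \eqref{subexp} by an optimal condition. For $0\le x\le1$, let
$$h(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},$$
and set
\begin{equation}\label{defL}
L=\frac N2\,h(1-\kappa).
\end{equation}
Theorem \ref{main} shows that if $\log\#\mathcal M\le(1-\eta)L$, then $D_{\hat m}>N/2$ outside an event whose probability is exponentially small in $L$. The term $N/4$ in the risk bound also improves to almost $N/2$. Theorem \ref{converse} provides a collection with $\log\#\mathcal M\le L+O(\sqrt L)$ for which $D_{\hat m}<N/2$ with probability at least $1-e^{-L}$. Both results are non-asymptotic and hold for any $n\ge N$.

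Minimal penalties were introduced for Gaussian errors by Birg\'e and Massart \cite{BM}; see \cite{AM,Arlot} for their use in calibration. Besides \cite{MR}, the closest statistical result is that of Arlot \cite[Theorem 1, (21) and Remark 1]{Arlot}. For $N=n$ and Gaussian errors, it gives $D_{\hat m}\ge n/2$ with probability at least $1-4\#\mathcal M\,n^{-\gamma}$ when $1-\kappa\ge8.2\sqrt{\gamma\log(n)/n}$ and $n$ is large. It extends to sub-Gaussian errors with another constant, and a version for $N<n$ appears in \cite{Rejoinder}. These results do not identify the threshold.

To see where the difficulty lies, take $f=0$ and a model $S_m$ of dimension $N/2$. Let $\chi_2^2$ and $\chi_1^2$ be the squared norms of the projections of $\epsilon$ onto $S_m$ and onto its orthogonal complement in $S_{m_N}$. Then $\crit(m)\le\crit(m_N)$ means that $\chi_1^2\le\kappa N/2$. No bound on this lower tail alone can yield the threshold for all $\kappa$. Indeed, if $S_{m_N}$ is spanned by the indicators of long disjoint blocks, $\chi_1^2$ is nearly a chi-square variable. Its lower tail then has exponent $N(\kappa-1-\log\kappa)/4$, which is about $L/2$ when $\kappa$ is close to $1$. However, $\chi_1^2+\chi_2^2$ does not depend on $m$ and is close to $N$, so a small value of $\chi_1^2$ must come with a large value of $\chi_2^2$. We prove that, for any two orthogonal subspaces of the same dimension $d$,
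\begin{equation}\label{ratio}
P\bigl\{\chi_2^2-\chi_1^2\ge x(\chi_1^2+\chi_2^2)\bigr\}\le e^{-d\,h(x)},\qquad 0<x<1.
\end{equation}
The exponent is optimal for every $x$.

Inequality \eqref{ratio} concerns an indefinite quadratic form. The Gaussian comparison available for positive forms \cite{HKZ} cannot extend to it, because the Gaussian exponent $-\frac12\log(1-x^2)$ is larger than $h(x)$. The Hanson--Wright inequality \cite{HW} does apply, and its optimal variance and scale parameters were recently obtained in \cite{sharpHW}. A Bernstein-type bound with these parameters recovers the leading term $x^2/2$ of $h(x)$ as $x\to0$, but its exponent is smaller than $h(x)$ for each fixed $x$. At the other end, letting $x\to1$ in \eqref{ratio} gives Odlyzko's bound $P\{\chi_1=0\}\le2^{-d}$ \cite{Odl}. The extremal subspaces are built from pairs of coordinates, as in the inequalities of Szarek \cite{Szarek} and Ball \cite{Ball}.

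Section 2 contains the probabilistic material: we prove the determinant inequality and deduce \eqref{ratio}. Section 3 applies it to model selection and shows that the resulting threshold cannot be raised.

\section{A determinant inequality for random signs}

We shall use two properties of $h$. Its power series shows that $\rho^2/2\le h(\rho)\le\rho^2\log2$ and that $h(\rho)$ is a convex function of $\rho^2$. Moreover,
\begin{equation}\label{dual}
\log\cosh v=\max_{0\le\rho\le1}\bigl(\rho|v|-h(\rho)\bigr),
\end{equation}
the maximum being attained at $\rho=\tanh|v|$.

\subsection{The inequality and its constants}

In this section $x\in(0,1)$ is fixed, and we put
$$u=\artanh x,\qquad s=u(1+x),\qquad t=u(1-x).$$
Choose $\nu>t$ such that
\begin{equation}\label{defnu}
\frac\nu2\log\Bigl[\Bigl(1+\frac s\nu\Bigr)\Bigl(1-\frac t\nu\Bigr)\Bigr]=h(x).
\end{equation}
Such a number exists. The left-hand side tends to $-\infty$ as $\nu\downarrow t$ and to $ux$ as $\nu\to\infty$, while $h(x)=ux-\log\cosh u<ux$. Finally, let
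$$R=\frac{\nu+s}{\nu-t},\qquad k=\frac{R-1}{R+1}=\frac u{\nu+ux}\in(0,1).$$

\begin{theorem}\label{det}
Let $A$ be a symmetric positive definite $n\times n$ matrix whose largest eigenvalue is at most $R$ times its smallest one. Then
\begin{equation}\label{detineq}
E\exp\Bigl(-\frac\nu2\langle A\epsilon,\epsilon\rangle\Bigr)\le\bigl(e^n\det A\bigr)^{-\nu/2}.
\end{equation}
\end{theorem}

Equality holds for
$$A=\frac1\nu\begin{pmatrix}\nu+ux&-u\\-u&\nu+ux\end{pmatrix},$$
since both sides are then equal to $e^{-\nu-h(x)}$. It also holds for direct sums of copies of this matrix.

We prove the theorem by integrating out one sign at a time. Two claims are needed. The first is the case of $2\times2$ matrices with equal diagonal entries. The second shows that this case controls each step of the induction.

\subsection{The two-dimensional case}

For $0\le v<a$, define
$$\Phi(a,v)=\log\cosh v-a+\nu+\frac\nu2\log\frac{a^2-v^2}{\nu^2}.$$
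Since $u/k=\nu+ux$, equation \eqref{defnu} means that $\Phi(u/k,u)=0$.

\begin{claim}\label{cone}
If $a>0$ and $0\le v\le ka$, then $\Phi(a,v)\le0$.
\end{claim}

\begin{proof}
For $v>0$, set $\theta(v)=h(\tanh v)/\log\cosh v$. We first check that $\theta$ is decreasing and that
\begin{equation}\label{theta}
\theta(v)\ge\frac v{\sinh v\cosh v},\qquad\theta(v)\ge\frac{v^2}{\cosh^2v}.
\end{equation}
The numerator and the denominator of $\theta$ vanish at $0$. The ratio of their derivatives is $v/(\sinh v\cosh v)$, which is decreasing. This gives the monotonicity of $\theta$ and the first inequality.

Since $h(\rho)\ge\rho^2/2$, the second inequality will follow from $2\log\cosh v\le\sinh^2v/v^2$. The function $y\mapsto\log\cosh\sqrt y$ is concave. Bounding it by its tangent at $y=4$, and using $2\log\cosh2-2\tanh2<3/4$, we get
$$2\log\cosh v\le\frac34+\frac{v^2}2\le1+\frac{v^2}3+\frac{2v^4}{45}\le\frac{\sinh^2v}{v^2}.$$
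The middle inequality holds because $\frac14-\frac y6+\frac{2y^2}{45}$ has a negative discriminant, and the last one comes from the Taylor series. This proves \eqref{theta}.

Next, let $\rho=\tanh v$. From $(a^2-v^2)(1-\rho^2)\le(a-\rho v)^2$ and $\log y\le y-1$ we obtain
$$\frac\nu2\log\frac{a^2-v^2}{\nu^2}\le a-\rho v-\nu+\nu\log\cosh v.$$
By \eqref{dual}, it follows that
\begin{equation}\label{rough}
\Phi(a,v)\le\nu\log\cosh v-h(\tanh v).
\end{equation}
At the point $(u/k,u)$, this gives $\nu\ge\theta(u)$.

On the cone $0\le v\le ka$ we have $\Phi(a,v)\le-(1-k)a+\nu+\nu\log(a/\nu)$, which tends to $-\infty$ as $a\to0$ or $a\to\infty$. Hence $\Phi$ attains its maximum over the cone at some point $(a,v)$. Suppose that this maximum is positive. Then $v>0$ and $\nu>\theta(v)$, by \eqref{rough}.

If $v<ka$, both partial derivatives vanish, so that $a^2-v^2=\nu a$ and $\tanh v=v/a$. Therefore $\nu=v/(\sinh v\cosh v)\le\theta(v)$, a contradiction.

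If $v=ka$, consider
$$\varphi(w)=\Phi(w/k,w)=\log\cosh w-w/k+\nu\log w+\text{constant}.$$
We have $\varphi(u)=0$ and $\varphi'(u)=x-1/k+\nu/u=0$. For $w\ge\min(u,v)$,
$$w^2\varphi''(w)=\frac{w^2}{\cosh^2w}-\nu\le\theta(w)-\nu\le\theta\bigl(\min(u,v)\bigr)-\nu\le0.$$
Thus $\varphi$ is concave between $u$ and $v$, and $\varphi(v)\le0$. This is again a contradiction.
\end{proof}

\subsection{Integrating out one sign}

Let $\alpha>0$. Given two real numbers $z$ and $q$, write $g=z-\alpha$. We call the pair $(z,q)$ \emph{admissible} if $0<q<g$ and
\begin{equation}\label{adm}
z+\frac{R\alpha^2}{z-q}\le(1+R)\alpha.
\end{equation}
When $0<q<g$, condition \eqref{adm} is equivalent to $\tau(z,q)\le R\alpha$, where
\begin{equation}\label{tau}
\tau(z,q)=\frac{g(z-q)}{g-q}=\alpha+g+\frac{\alpha q}{g-q}.
\end{equation}
By the arithmetic-geometric mean inequality, \eqref{adm} implies that $4Rz/(z-q)\le(1+R)^2$, that is,
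\begin{equation}\label{kanto}
q\le k^2z.
\end{equation}
For $\rho\in[0,1]$ and $0<\gamma\le1/g$, put
$$F_\rho(z,q,\gamma)=1-z+\frac{\rho^2}\gamma+\log\frac{z-q}{1-\gamma q}.$$

\begin{claim}\label{step}
For every admissible pair $(z,q)$,
$$\inf_{0<\gamma\le1/g}\ \max_{0\le\rho\le1}\Bigl(\frac\nu2F_\rho(z,q,\gamma)-h(\rho)\Bigr)\le0.$$
\end{claim}

\begin{proof}
The expression in parentheses is continuous, convex in $\gamma$, and concave in $\rho^2$, which ranges over a compact interval. Under these conditions the minimax theorem \cite{Sion} allows us to exchange the infimum and the maximum. It is therefore enough to fix $\rho$ and prove that $\inf_\gamma\frac\nu2F_\rho\le h(\rho)$.

If $\rho=0$, letting $\gamma\to0$ gives the value $1-z+\log(z-q)\le0$. Suppose from now on that $\rho>0$. The derivative
$$\partial_\gamma F_\rho=-\frac{\rho^2}{\gamma^2}+\frac q{1-\gamma q}$$
is negative near $0$. At $\gamma=1/g$, it has the sign of $q/(g-q)-\rho^2g$.

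\emph{First case: $q/(g-q)\ge\rho^2g$.} Let $\gamma\in(0,1/g]$ be the zero of the derivative, and set $\mu=1/(1-\gamma q)$. Then $\rho^2/\gamma^2=q\mu$, so that
$$\frac{\rho^2}\gamma=\rho\sqrt{q\mu}\qquad\text{and}\qquad\frac{\rho^2}\gamma=\gamma q\mu=\mu-1.$$
Consequently,
$$F_\rho(z,q,\gamma)=2-(z+\mu)+2\rho\sqrt{q\mu}+\log(z\mu-q\mu).$$
Put $a=\nu(z+\mu)/2$ and $v=\nu\sqrt{q\mu}$. We have $\nu^2z\mu\le a^2$, and hence $v\le ka$ by \eqref{kanto}. Using \eqref{dual} and Claim \ref{cone}, we get
$$\frac\nu2F_\rho(z,q,\gamma)-h(\rho)\le\nu-a+\rho v-h(\rho)+\frac\nu2\log\frac{a^2-v^2}{\nu^2}\le\Phi(a,v)\le0.$$

\emph{Second case: $q/(g-q)<\rho^2g$.} We take $\gamma=1/g$. Writing $\tau=\tau(z,q)$, we have
\begin{equation}\label{endpoint}
F_\rho(z,q,1/g)=1-\alpha-(1-\rho^2)g+\log\tau.
\end{equation}
By \eqref{tau}, $\alpha<\tau<\alpha+(1+\alpha\rho^2)g$. Define
$$g'=\frac{\tau-\alpha}{1+\alpha\rho^2}\in(0,g),\qquad z'=\alpha+g',$$
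and let $q'\in(0,g')$ solve $q'/(g'-q')=\rho^2g'$. Then $\tau(z',q')=\tau$, so the pair $(z',q')$ is admissible. It falls under the first case, and the zero of the derivative is $1/g'$. Formula \eqref{endpoint}, applied to both pairs, now gives
$$\frac\nu2F_\rho(z,q,1/g)\le\frac\nu2F_\rho(z',q',1/g')\le h(\rho),$$
as required.
\end{proof}

In the induction, a hyperbolic cosine is bounded by the exponential of a quadratic function, as in the variational method of Jaakkola and Jordan \cite{JJ}. This changes the remaining quadratic form by a term of rank one. The restriction $\gamma\le1/g$ keeps its spectrum in the original interval.

\medskip
\begin{proof}[Proof of Theorem \ref{det}]
For $n=1$, the statement is the inequality $z\ge1+\log z$. Let $n\ge2$, assume the result in dimension $n-1$, and write
$$A=\begin{pmatrix}B&b\\b^{T}&z\end{pmatrix},\qquad\epsilon=(\epsilon',\epsilon_n).$$
Let $\alpha$ be the smallest eigenvalue of $A$. The spectra of $A$ and $B$ lie in $[\alpha,R\alpha]$. If $b=0$, both sides of \eqref{detineq} factorize and we are done.

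Assume that $b\ne0$, and set $q=\langle B^{-1}b,b\rangle>0$ and $g=z-\alpha$. Since $A-\alpha I\succeq0$, we have $g>0$, and the Schur complement gives $B-bb^T/g\succeq\alpha I$. Thus, for $0<\gamma\le1/g$, the matrix $B_\gamma=B-\gamma bb^T$ has its spectrum in $[\alpha,R\alpha]$. Moreover,
\begin{equation}\label{dets}
\det B_\gamma=(1-\gamma q)\det B,\qquad\det A=(z-q)\det B.
\end{equation}
Taking $\gamma=1/g$ shows that $q<g$. As in the classical proof of Kantorovich's inequality, the relation $(A-\alpha I)(R\alpha I-A)A^{-1}\succeq0$ yields
$$A+R\alpha^2A^{-1}\preceq(1+R)\alpha I.$$
The last diagonal entry of $A^{-1}$ is $1/(z-q)$, so \eqref{adm} holds and $(z,q)$ is admissible.

Let $r=\langle b,\epsilon'\rangle$. Averaging over $\epsilon_n$ gives
$$E\Bigl[\exp\Bigl(-\frac\nu2\langle A\epsilon,\epsilon\rangle\Bigr)\Bigm|\epsilon'\Bigr]=\exp\Bigl(-\frac\nu2\langle B\epsilon',\epsilon'\rangle-\frac{\nu z}2\Bigr)\cosh(\nu r).$$
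By \eqref{dual} and the inequality $2\rho|r|\le\gamma r^2+\rho^2/\gamma$,
$$\log\cosh(\nu r)\le\frac{\nu\gamma r^2}2+K_\gamma,\qquad\text{where }K_\gamma=\max_{0\le\rho\le1}\Bigl(\frac{\nu\rho^2}{2\gamma}-h(\rho)\Bigr).$$
We apply the induction hypothesis to $B_\gamma$ and then use \eqref{dets}:
\begin{align*}
E\exp\Bigl(-\frac\nu2\langle A\epsilon,\epsilon\rangle\Bigr)&\le e^{K_\gamma-\nu z/2}\bigl(e^{n-1}\det B_\gamma\bigr)^{-\nu/2}\\
&=\bigl(e^n\det A\bigr)^{-\nu/2}\exp\Bigl[\max_{0\le\rho\le1}\Bigl(\frac\nu2F_\rho(z,q,\gamma)-h(\rho)\Bigr)\Bigr].
\end{align*}
Taking the infimum over $\gamma$ and using Claim \ref{step} completes the induction.
\end{proof}

\subsection{Application to chi-square type statistics}

Set
$$\psi_1=\frac\nu2\log\Bigl(1+\frac s\nu\Bigr),\qquad\psi_2=-\frac\nu2\log\Bigl(1-\frac t\nu\Bigr).$$

\begin{corollary}\label{chi}
Let $V_1$ and $V_2$ be orthogonal subspaces of $\mathbb R^n$, with dimensions $d_1$ and $d_2$. Let $\chi_i$ be the norm of the projection of $\epsilon$ onto $V_i$. Then
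\begin{equation}\label{laplace}
E\exp\Bigl(\frac t2\chi_2^2-\frac s2\chi_1^2\Bigr)\le\exp(\psi_2d_2-\psi_1d_1).
\end{equation}
The constants satisfy
\begin{equation}\label{psi}
\psi_1-\psi_2=h(x),\qquad\psi_2\ge t/2,\qquad\psi_1+\psi_2\le\log2.
\end{equation}
In particular, \eqref{ratio} holds when $d_1=d_2=d$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{det} to the matrix which acts as $1+s/\nu$ on $V_1$, as $1-t/\nu$ on $V_2$, and as the identity on $(V_1+V_2)^\perp$. Since $\|\epsilon\|^2=n$, we obtain \eqref{laplace}.

The first relation in \eqref{psi} is \eqref{defnu}, and the second follows from $-\log(1-y)\ge y$. For the third, apply Theorem \ref{det} with $n=2$ to the matrix with eigenvalue $1$ on $(1,1)$ and eigenvalue $R$ on $(1,-1)$. Keeping only the event $\epsilon_1=\epsilon_2$, we find $\frac12e^{-\nu}\le e^{-\nu}R^{-\nu/2}$. Hence $e^{\psi_1+\psi_2}=R^{\nu/2}\le2$.

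Finally, the event in \eqref{ratio} is $\{t\chi_2^2-s\chi_1^2\ge0\}$, so \eqref{ratio} follows from Markov's inequality.
\end{proof}

Let $(e_i)$ be the canonical basis. If $V_1$ and $V_2$ are spanned by the vectors $e_{2i-1}-e_{2i}$ and $e_{2i-1}+e_{2i}$ respectively, $1\le i\le d$, then $(\chi_2^2-\chi_1^2)/(\chi_1^2+\chi_2^2)$ is the average of $d$ independent signs. By Cram\'er's theorem, the exponent $h(x)$ in \eqref{ratio} cannot be increased.

We shall also use the lower tail bound \cite[(13)]{MR}. If $\chi$ is the norm of the projection of $\epsilon$ onto a subspace of dimension $N$, and if $\xi>0$, then $\chi\ge\sqrt{(N-2)_+}-2\sqrt{2\xi}$ with probability at least $1-e^{-\xi}$. In particular,
\begin{equation}\label{lower}
P\bigl\{\chi^2<N-2-4\sqrt{2N\xi}\bigr\}\le e^{-\xi}.
\end{equation}

\section{Model selection among exponentially many models}

We return to the regression framework of the introduction, with $L$ defined by \eqref{defL}.

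\subsection{Cut-off below the threshold}

\begin{theorem}\label{main}
Let $\{S_m,\ m\in\mathcal M\}$ be a collection of linear subspaces of $\mathbb R^n$, all contained in one of them, $S_{m_N}$, of dimension $N\ge1$. Let $\kappa,\eta\in(0,1)$, and assume that
\begin{equation}\label{size}
\log\#\mathcal M\le(1-\eta)L.
\end{equation}
Let $\hat m$ minimize \eqref{crit}, and set $\delta=5\exp(-\eta^2L/50)$. Then, for every $f\in\mathbb R^n$ and $\sigma>0$,
\begin{equation}\label{dim}
\mathbb P_f\{D_{\hat m}>N/2\}\ge1-\delta
\end{equation}
and
\begin{equation}\label{risk}
\mathbb E_f\|\hat f_{\hat m}-f\|^2\ge\|f_{m_N}-f\|^2+(1-\delta)\,\sigma^2\,\frac N2.
\end{equation}
\end{theorem}

\begin{proof}
We use the constants of Section 2 with $x=1-\kappa$, so that $t=\kappa u$. Let $P_m$ be the orthogonal projection onto the orthogonal complement of $S_m$ in $S_{m_N}$, and let $d_m=N-D_m$ be its rank. The inequality $\crit(m)\le\crit(m_N)$ defines the event
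$$\Omega_m=\bigl\{\|P_mY\|^2\le\kappa\sigma^2d_m\bigr\},$$
which contains $\{\hat m=m\}$. Let $\chi$ be the norm of the projection of $\epsilon$ onto $S_{m_N}$. For $\xi>0$, set $\Delta=2+4\sqrt{2N\xi}$ and $\Omega=\{\chi^2\ge N-\Delta\}$. This last event does not depend on $m$.

Fix $m$ with $d_m\ge N/2$. We remove the signal by giving up one dimension. Choose a subspace $V_1$ of the range of $P_m$ which has dimension $d_m-1$ and is orthogonal to $f$. Let $V_2$ be its orthogonal complement in $S_{m_N}$, of dimension $N-d_m+1$. The vectors $Y$ and $\sigma\epsilon$ have the same projection onto $V_1$, so $\chi_1^2\le\kappa d_m$ on $\Omega_m$. Since $\chi_1^2+\chi_2^2=\chi^2$ and $s+t=2u$, we have on $\Omega_m\cap\Omega$
$$\frac t2\chi_2^2-\frac s2\chi_1^2=\frac t2\chi^2-u\chi_1^2\ge-\frac t2\Delta-\frac t2(2d_m-N).$$
Markov's inequality and Corollary \ref{chi} give
\begin{align*}
\log\mathbb P_f(\Omega_m\cap\Omega)&\le\frac t2\Delta+\frac t2(2d_m-N)+\psi_2(N-d_m+1)-\psi_1(d_m-1)\\
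&=\frac t2\Delta-h(x)d_m-\Bigl(\psi_2-\frac t2\Bigr)(2d_m-N)+\psi_1+\psi_2\\
&\le\frac t2\Delta-L+\log2.
\end{align*}
Summing over $m$ and using \eqref{lower}, we obtain
\begin{equation}\label{union}
\mathbb P_f\{D_{\hat m}\le N/2\}\le e^{-\xi}+2\,\#\mathcal M\,e^{t\Delta/2-L}.
\end{equation}
Now $u\le x/(1-x^2)$, so $t\le x/(1+x)\le\min(x,1/2)$. Also $Nx^2\le4L$. With the choice $\xi=\eta^2L/50$, it follows that
$$\frac t2\Delta\le\frac12+4\sqrt{2L\xi}=\frac12+\frac45\eta L.$$
By \eqref{size}, the right-hand side of \eqref{union} is at most $e^{-\eta^2L/50}+4e^{-\eta L/5}\le\delta$. This proves \eqref{dim}.

We turn to the risk. Let $b_m=P_mf/\sigma$ and $X_m=-2\langle b_m,\epsilon\rangle-2\|b_m\|^2$. By orthogonality,
\begin{align*}
\|\hat f_m-f\|^2-\|f_{m_N}-f\|^2&=\sigma^2\bigl(\chi^2-\|P_m\epsilon\|^2+\|b_m\|^2\bigr)\\
&=\sigma^2\chi^2-\|P_mY\|^2-\sigma^2X_m.
\end{align*}
We have $E\chi^2=N$. By \eqref{dim},
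$$\mathbb E_f\|P_{\hat m}Y\|^2\le\kappa\sigma^2\,\mathbb E_f\,d_{\hat m}\le\kappa\sigma^2(1+\delta)N/2.$$
The inequality $\cosh y\le e^{y^2/2}$ gives $Ee^{X_m}\le1$ for each $m$. Hence, by Jensen's inequality,
$$\mathbb E_fX_{\hat m}\le\log\sum_{m\in\mathcal M}Ee^{X_m}\le\log\#\mathcal M\le L\le(1-\kappa)N/2.$$
These three estimates yield
$$\mathbb E_f\|\hat f_{\hat m}-f\|^2-\|f_{m_N}-f\|^2\ge(1-\kappa\delta)\sigma^2N/2,$$
which implies \eqref{risk}.
\end{proof}

\subsection{Failure above the threshold}

The next result shows that $L$ is the right quantity in \eqref{size}. The models are built from pairs of coordinates and are chosen by Shannon's random covering argument \cite{Shannon}.

\begin{theorem}\label{converse}
Let $\kappa\in(0,1)$ and $n\ge N\ge130/\kappa^2$, and assume that $L\ge1$. There is a collection of linear subspaces of $\mathbb R^n$, all contained in one of them of dimension $N$, such that
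$$\log\#\mathcal M\le L+\frac{67}\kappa\sqrt L$$
and such that, for $f=0$, every minimizer $\hat m$ of \eqref{crit} satisfies
$$\mathbb P_0\{D_{\hat m}<N/2\}\ge1-e^{-L}.$$
\end{theorem}

\begin{proof}
Let $x=1-\kappa$ and $j=\lceil N/2\rceil-1$. Then $64/\kappa^2\le j<N/2$ and $N-j\le j+2$. Take for $S_{m_N}$ the span of $e_1,\dots,e_N$. For $\omega\in\{-1,1\}^j$, let $S_\omega$ be the span of the vectors $e_{2i-1}+\omega_ie_{2i}$, $1\le i\le j$. The projection of $\epsilon$ onto $S_\omega$ has squared norm $j+T_\omega$, where
$$T_\omega=\sum_{i=1}^j\omega_i\epsilon_{2i-1}\epsilon_{2i}.$$
When $f=0$, we therefore have
$$\crit(\omega)-\crit(m_N)=\sigma^2\bigl(x(N-j)-T_\omega\bigr),$$
which is negative as soon as $T_\omega\ge xj+2$.

Let $T$ be a sum of $j$ independent uniform signs, and let $p=P\{T\ge xj+2\}$. We bound $p$ from below by a change of measure. Put $y=x+4/\sqrt j\le1-\kappa/2$, and let $Q$ be the law under which the signs are independent with mean $y$. Then
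$$\frac{dP}{dQ}=\exp\bigl(-jh(y)-(T-jy)\artanh y\bigr).$$
By Chebyshev's inequality, the event $\{|T-jy|\le2\sqrt j\}$ has $Q$-probability at least $3/4$. On this event, $T\ge xj+2$. Convexity gives $h(y)\le h(x)+(y-x)\artanh y$, so
$$p\ge\frac34\exp\bigl(-jh(x)-6\sqrt j\,\artanh y\bigr).$$
We have $jh(x)\le L$, $\artanh y\le y/(1-y)\le2y/\kappa$ and $y\sqrt j\le\sqrt{2L}+4$. Since $L\ge1$, we conclude that
$$p\ge\frac34\exp\Bigl(-L-\frac{65}\kappa\sqrt L\Bigr).$$

Now draw $M=\lceil L/p\rceil$ vectors $\omega$ uniformly at random, independently of each other and of $\epsilon$. Given $\epsilon$, the corresponding variables $T_\omega$ are independent copies of $T$. The probability that all of them are smaller than $xj+2$ is $(1-p)^M\le e^{-L}$. By Fubini's theorem, the same bound holds for some deterministic choice of the $M$ vectors.

Take the corresponding models $S_\omega$ together with $S_{m_N}$. With probability at least $1-e^{-L}$, the index $m_N$ does not minimize the criterion, and then $D_{\hat m}=j<N/2$. Finally, $\#\mathcal M\le3L/p$ and $\log(4L)\le2\sqrt L$, which gives the stated bound on the size of the collection.
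\end{proof}

\subsection{Comments}

\textbf{The critical constant.} Let $0\le\lambda<\frac12\log2$, and set
$$\kappa^*(\lambda)=1-h^{-1}(2\lambda).$$
Consider sequences of collections with $\limsup N^{-1}\log\#\mathcal M\le\lambda$. If $0<\kappa<\kappa^*(\lambda)$, Theorem \ref{main} shows that $D_{\hat m}>N/2$ with probability tending to one, for all such collections and all signals. If $\kappa^*(\lambda)<\kappa<1$, Theorem \ref{converse} provides such collections for which $D_{\hat m}<N/2$ with probability tending to one when $f=0$. The theorem of \cite{MR} corresponds to $\kappa^*(0)=1$.

Our bounds also allow $\kappa$ to depend on $N$. Suppose that $M_N\to\infty$, $\log M_N=o(N)$ and $\kappa=1-c\sqrt{\log(M_N)/N}$. Then $L\sim c^2\log(M_N)/4$. The conclusion holds for all collections of at most $M_N$ models if $c>2$, and it fails for some of them if $0<c<2$.

\medskip\noindent
\textbf{Comparison with Gaussian errors.} For standard Gaussian errors, \eqref{laplace} is an identity with the constants
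$$s=\frac x{1-x},\quad t=\frac x{1+x},\quad\psi_1=-\frac12\log(1-x),\quad\psi_2=\frac12\log(1+x).$$
For $x=1-\kappa$, they again satisfy $t=\kappa(s+t)/2$ and $\psi_2\ge t/2$. The argument leading to \eqref{union}, used with $\Delta=N^{3/4}$ and Chebyshev's inequality, then shows that $D_{\hat m}>N/2$ with probability tending to one whenever
$$\limsup_{N\to\infty}\frac{\log\#\mathcal M}N<-\frac14\log(1-x^2).$$
Comparing power series shows that the right-hand side is strictly larger than $h(x)/2$. Thus, on the collections of Theorem \ref{converse} with $f=0$, the same criterion selects the largest model under Gaussian errors and a model of dimension less than $N/2$ under Rademacher errors, in both cases with probability tending to one. The agreement between the two kinds of noise, established in \cite{MR} under \eqref{subexp}, does not extend to exponentially large collections.

\medskip\noindent
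\textbf{Scope.} The optimality proved here concerns the event $\{D_{\hat m}\ge N/2\}$ and the worst collection of a given size. We have not determined the threshold for fractions of $N$ other than one half, and we do not claim that the constant in \eqref{risk} is optimal.

\end{document}
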